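# The Price of a Support Change in Accelerated Proximal Gradient Descent for ℓ⁰ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated proximal gradient descent with support projection converges at Nesterov's rate on ℓ⁰ regularized convex problems once the support has stopped shrinking. We ask what the earlier support changes cost, and determine the exponent exactly. If a run visits a fixed number $T$ of supports, the worst-case number of iterations needed to come within $\varepsilon$ of the minimum on the current support is $\Theta(\varepsilon^{-(1-2^{-T})})$. One support change raises the exponent from $1/2$ to $3/4$, and about $\log\log(1/\varepsilon)$ changes remove the acceleration. For least squares the exact exponent is $1-\frac12(3/4)^{T-1}$. We also find the exponents for every Chambolle–Dossal schedule, and show that no nondecreasing momentum schedule retains the exponent $1/2$. Restarting at each support change restores it.

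## 1 INTRODUCTION

We study the ℓ⁰ regularized problem

$$\min_{x\in\mathbb R^n}F(x)=g(x)+\lambda\|x\|_0,\qquad\lambda>0,\tag{1}$$

in the setting of Yang and Yu (2019):

(a) $g$ is convex, and $\|\nabla g\|_\infty\le G$ at the points where the algorithm evaluates the gradient;

(b) $\nabla g$ is $L$-Lipschitz.

The step size satisfies $s\le\min\{2\lambda/G^2,1/L\}$. The main example is least squares, $g(x)=\|Dx-c\|^2$.

The basic method for (1) is iterative hard thresholding (Blumensath and Davies, 2008; Lu, 2014). Yang and Yu (2019) combined it with Nesterov momentum and a projection onto the current support. They obtained a nonmonotone method, NAPGD-SP, and a monotone one, MAPGD-SP. In both methods the support can only shrink, so a run splits into $T$ *stages* of constant support. They proved the rate $O(1/k^2)$ in the last stage. Its constant contains a factor of order $k_0^2$, where $k_0$ is the iteration at which that stage begins.

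This leaves a question about the whole run: **does acceleration survive when momentum is carried from one stage to the next?** Each stage is a smooth convex problem, so one might expect each to cost $O(\varepsilon^{-1/2})$ iterations. We show that this fails from the second stage on.

### 1.1 Main Results

Let $N_\varepsilon$ be the first iteration at which $g$ is within $\varepsilon$ of its minimum on the current support. For fixed $T$ and runs of bounded radius, the worst case for NAPGD-SP is $N_\varepsilon=\Theta(\varepsilon^{-e_T})$, with the following exponents (Theorems 1 and 2).

| Loss | $T=1$ | $T=2$ | $T=3$ | General $T$ |
|---|---|---|---|---|
| Smooth convex | $1/2$ | $3/4$ | $7/8$ | $1-2^{-T}$ |
| Least squares | $1/2$ | $5/8$ | $23/32$ | $1-\frac12(3/4)^{T-1}$ |

The column $T=1$ is classical (Nesterov, 2004). We also prove the following.

- The lower bound in the first row holds for MAPGD-SP too, because the objective never increases during the slow part of the run.
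- For momentum of the form $1-\alpha/k$ with $\alpha\ge3$, the exact exponent is $1-\frac12(1-1/q)^{T-1}$. Here $q=2\alpha/3$ for smooth convex losses and $q=\alpha+1$ for least squares.
- No nondecreasing momentum schedule achieves $O(\varepsilon^{-1/2})$, even for least squares with $T\le2$ (Theorem 3).

Earlier results of this type concern the final stage. This applies to the extrapolated method of Wu and Bian (2020), and to the extensions of support projection to piecewise convex penalties (Yang and Li, 2023) and to rank penalties (Zhang and Liu, 2023). Our results do not contradict those rates. To our knowledge, they are the first matching upper and lower bounds that cover all stages of such a method.

The closest work in spirit is that of Poveda and Li (2019). They showed that convergence of Nesterov's differential equation is not uniform in the starting time, and proposed resets as a remedy. Lemmas 2 and 3 give the sharp size of this effect in discrete time. The exponent $2\alpha/3$ is known from the regime $\alpha\le3$ (Attouch et al., 2019), and the decay $t^{-\alpha}$ on quadratics from Su et al. (2016).

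Our lower bound prescribes a trajectory and then fits a convex function to it, an idea from convex interpolation (Taylor et al., 2017). Ryu (2026) and Bao et al. (2026) construct other pathological Nesterov trajectories, and Ma and Chen (2026) use Moreau envelopes as hard instances for gradient descent.

### 1.2 Notations

The norm is Euclidean. $P_S$ is the projection onto the coordinate subspace $\mathbb R^S$, and $\mathcal H_\theta$ sets to zero all entries of absolute value at most $\theta$. For a convex function $\varphi$, the Moreau envelope is $M\varphi(x)=\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$. It is convex, and its gradient $x-\operatorname{prox}_\varphi(x)$ is 1-Lipschitz and belongs to $\partial\varphi(\operatorname{prox}_\varphi(x))$. Positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the momentum schedule.

## 2 ALGORITHMS

### 2.1 Momentum with Support Projection

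Put $x^1=x^0$, $S_k=\operatorname{supp}(x^k)$ and $\theta=\sqrt{2\lambda s}$. Given $\beta_k\in[0,1]$, the iteration for $k\ge1$ is

$$v^k=P_{S_k}(x^k-x^{k-1}),\qquad w^k=x^k+\beta_kv^k,\qquad x^{k+1}=\mathcal H_\theta\big(w^k-s\nabla g(w^k)\big).\tag{2}$$

The *$\alpha$-schedule* has $t_0=0$, $t_1=1$, $\beta_1=0$, and $\beta_k=(t_{k-1}-1)/t_k$ for $k\ge2$.

- For $\alpha=3$ we take $t_k^2-t_k=t_{k-1}^2$ (Beck and Teboulle, 2009). Then (2) is NAPGD-SP.
- For $\alpha>3$ we take $t_k=(k+\alpha-2)/(\alpha-1)$ (Chambolle and Dossal, 2015).

In both cases $t_k^2-t_k\le t_{k-1}^2$, and for $k\ge2$ we have $k/\alpha\le t_{k-1}\le k$ and

$$1-\beta_k=\frac\alpha k+O\Big(\frac{\log k}{k^2}\Big),\qquad\beta_k-\beta_{k-1}=\frac\alpha{k^2}+O\Big(\frac{\log k}{k^3}\Big).\tag{3}$$

For $\alpha>3$ this is immediate, without the logarithms. For $\alpha=3$, the recursion gives $t_k-t_{k-1}=\frac12+\frac1{8t_k}+O(k^{-2})$. Hence $t_k=k/2+O(\log k)$ and $1-\beta_k=\frac3{2t_k}+\frac1{8t_k^2}+O(k^{-3})$, which yields (3).

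MAPGD-SP rejects a proposed iterate if it increases $F$, and projects onto the support of the latest proposal. It coincides with NAPGD-SP until the first rejection.

### 2.2 Measuring Progress

**Definition 1.** (Gap and radius) The *gap* of $x$ is

$$\delta(x)=g(x)-\inf\{g(y):\operatorname{supp}(y)\subseteq\operatorname{supp}(x)\}.$$

We write $\delta_k=\delta(x^k)$ and $N_\varepsilon=\min\{k\ge1:\delta_k\le\varepsilon\}$. A run has *radius* $R$ if some set of diameter at most $R$ contains all iterates and, for every $k$, a minimizer of $g$ on $\mathbb R^{S_k}$.

The gap vanishes exactly at the critical points of $F$. In the last stage it equals the quantity $F(x^k)-F(x^*)$ bounded by Yang and Yu, where $x^*$ is a limit point of (2). The index $N_\varepsilon$ favors the algorithm, since one good iterate on any support counts as success.

## 3 UPPER BOUNDS

Support projection preserves the usual energy inequality for inertial methods, despite the nonconvex penalty. The shrinkage statement below is due to Yang and Yu (2019).

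**Lemma 1.** (Energy) *For any $\beta_k\in[0,1]$, we have $S_{k+1}\subseteq S_k$, and $F(x^k)+\|v^k\|^2/(2s)$ is nonincreasing. In particular, if $\{F\le F(x^0)\}$ has diameter $R<\infty$, the run has radius $R$.*

From now on, for the $\alpha$-schedule, put

$$q=\begin{cases}2\alpha/3&\text{for general }g,\\ \alpha+1&\text{for quadratic }g,\end{cases}\qquad e_j=1-\frac12\Big(1-\frac1q\Big)^{j-1}.$$

**Lemma 2.** (A stage that starts late) *Consider a run of radius $R$, a stage that begins at iteration $a$, and an iteration $k>a$ of that stage.*

*(i) For any schedule, $\delta_k\le\dfrac{200R^2}{s(k-a)}$.*

*(ii) For the $\alpha$-schedule and $k\ge2a$, $\delta_k\le\dfrac{CR^2}{s}\Big(\dfrac{a^{q-1}}{k^q}+\dfrac1{k^2}\Big)$.*

**Theorem 1.** (Upper bound) *Suppose that a run with the $\alpha$-schedule has radius $R$ and at most $T$ stages. If $K=R^2/(s\varepsilon)\ge1$, then*

$$N_\varepsilon\le C\sum_{j=1}^TK^{e_j}\le CTK^{e_T}.$$

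## 4 LOWER BOUNDS

The next lemma shows that the first term in Lemma 2(ii) is attained throughout a long interval.

**Lemma 3.** (A slow trajectory) *Fix the $\alpha$-schedule and $q=2\alpha/3$. There are $\eta\in(0,1)$ and $a_0$ with the following property. Let $b>a\ge a_0$ be integers, put*

$$h(t)=\eta\,a^{-1/2}(a/t)^{q/2},$$

*and suppose that $b\,h(b)\ge\log b$. Then there are a convex $\frac18$-Lipschitz function $\varphi\ge0$ on some $\mathbb R^d$, with $\varphi(0)=0$, and points $y^{a-1}=y^a,y^{a+1},\dots,y^b$ of norm at most 2, such that*

$$y^{k+1}=\operatorname{prox}_\varphi\big(y^k+\beta_k(y^k-y^{k-1})\big)\qquad(a\le k<b).$$

*For $a\le k\le b$, the values $M\varphi(y^k)$ are nonincreasing and at least $h(k)^2/2$.*

**Theorem 2.** (Matching lower bound) *Fix the $\alpha$-schedule, $s=L=G=1$ and $\lambda=1/2$. There are $c,\varepsilon_0>0$ such that, for all $T\ge2$ and $0<\varepsilon<\varepsilon_0$, each of the following classes contains an instance with at most $T$ stages and*

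$$N_\varepsilon\ge c\,\varepsilon^{-e_T}.$$

*(i) With $q=2\alpha/3$: instances for which (a) holds on all of $\mathbb R^n$, the set $\{F\le F(x^0)\}$ has diameter at most $32T$, and $F(x^k)\to\min F$. For $\alpha=3$, the lower bound also holds for MAPGD-SP on the same instance.*

*(ii) With $q=\alpha+1$: least squares instances whose run has radius $6\sqrt T$.*

**Remark 1.** Since $F(x)-\min F\ge\delta(x)$, the lower bounds also hold for the objective error. The constant $c$ does not depend on $T$. Taking $\alpha=3$ and $T=\lceil\log_2\log_2(1/\varepsilon)\rceil$ in (i) therefore gives $N_\varepsilon\ge c/(2\varepsilon)$. The dimension of the instances grows with $1/\varepsilon$.

## 5 ROADMAP OF PROOFS

This section is informal and takes $\alpha=3$ and $R=s=1$. Complete proofs are in Section 7.

Dropping a coordinate at time $a$ can release energy into the remaining coordinates. By time $2a$, the gradient steps have reduced this energy to $O(1/a)$. What is left may be removed only by the weak friction $3/k$, under which it decays like $a/k^2$. The stage can therefore last until $k\approx\sqrt{a/\varepsilon}$. Iterating $a\mapsto\sqrt{a/\varepsilon}$ from $a=1$ gives the exponents $1-2^{-T}$.

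To attain this decay, we keep the iterates near the unit sphere while their speed falls like $\sqrt a/k$. The trajectory consists of translates of a bump function. Distant iterates are then orthogonal, so the steep slopes needed early do not conflict with the gentle slopes needed later.

Each such trajectory is placed in its own block of coordinates. The block stays at rest until a slowly drifting extra coordinate reaches the threshold. We time this event to occur before the previous block becomes accurate.

For quadratics, a mode of frequency $\omega$ has energy about $\omega^2e^{-\omega^2(k-a)}(a/k)^3$. The worst frequency gives $a^3/k^4$, which explains the second row of exponents.

## 6 DISCUSSION ABOUT RESTORING ACCELERATION

Increasing $\alpha$ improves the exponents but never brings $e_2$ down to $1/2$. The obstruction is more general.

**Theorem 3.** (Nondecreasing schedules) *Fix any nondecreasing sequence $\beta_k\in[0,1]$. There are least squares instances and accuracies $\varepsilon\to0$, with $s=L=G=1$, $\lambda=1/2$, bounded radius and at most two stages, along which $\sqrt\varepsilon\,N_\varepsilon\to\infty$.*

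Restarting is a standard device (O'Donoghue and Candès, 2015), and here it gives an elementary remedy. Whenever the support changes, restart NAPGD-SP from the current iterate. Lemma 1 still applies. By the bound of Beck and Teboulle (2009), the $i$-th iterate of each stage has gap at most $2R^2/(si^2)$. Hence

$$N_\varepsilon\le1+T\sqrt{2K},$$

where $T$ and $R$ refer to the restarted run. On the instances of Remark 1 this is $O(\varepsilon^{-1/2}(\log\log(1/\varepsilon))^2)$, against $\Omega(1/\varepsilon)$ without restarts.

**Remark 2.** Theorem 1 has no analogue for MAPGD-SP, which can stop at a noncritical point. Define

$$m_0=m_1=0,\qquad m_{k+1}=m_k+\beta_k(m_k-m_{k-1})+1.\tag{4}$$

Since $\beta_k\to1$, we can choose $k$ with $A=\beta_k(m_k-m_{k-1})\ge4$. Take $n=s=1$, $\lambda=1/2$, $g(x)=(M|\cdot|)(x-A+1)$ and $x^0=A+m_k$. The method descends through $x^i=x^0-m_i$ to $x^k=A$, where $F=1$. Then $w^k=0$ and the proposal is $0$. It is rejected because $F(0)=A-3/2>1$. All later proposals are also $0$, so the gap remains $1/2$ forever.

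## 7 APPENDIX

Replacing $(g,\lambda)$ by $(sg,s\lambda)$, we assume $s=1$, $L\le1$ and $G\le\theta=\sqrt{2\lambda}$. Convexity and smoothness give, for all $x,w,y$,

$$g(x)-g(y)\le\langle\nabla g(w),x-y\rangle+\tfrac12\|x-w\|^2.\tag{5}$$

### 7.1 Proof of Lemma 1

Write $x=x^k$, $w=w^k$, $x^+=x^{k+1}$ and $z=w-\nabla g(w)$. If $i\notin S_k$, then $|z_i|\le G\le\theta$, so $x_i^+=0$.

Apply (5) to $g(x^+)-g(x)$ and split the right side by coordinates. A surviving coordinate contributes $\frac12(w_i-x_i)^2-\frac12(x_i^+-x_i)^2$. A dropped coordinate contributes

$$\tfrac12(w_i-x_i)^2-\tfrac12x_i^2+z_ix_i\le\tfrac12(w_i-x_i)^2+\tfrac12z_i^2\le\tfrac12(w_i-x_i)^2+\lambda.$$

Summing gives $F(x^{k+1})+\frac12\|v^{k+1}\|^2\le F(x^k)+\frac12\beta_k^2\|v^k\|^2$.

Finally, the closed set $\{y\in\mathbb R^{S_k}:g(y)\le g(x^k)\}$ lies in $\{F\le F(x^0)\}$. If the latter is bounded, the former contains a minimizer of $g$ on $\mathbb R^{S_k}$. ∎

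### 7.2 Proof of Lemma 2 for General $g$

Let $f$ be the restriction of $g$ to the subspace of the stage. Translate so that the minimizer in Definition 1 is $0$ and $f(0)=0$. Then $\|x^k\|,\|v^k\|\le R$. All indices below lie in the stage. With $p_k=\nabla f(w^k)$,

$$x^{k+1}=w^k-p_k,\qquad v^{k+1}=x^{k+1}-x^k=\beta_kv^k-p_k.$$

By (5), $f(x^{k+1})-f(y)\le\frac12\|w^k-y\|^2-\frac12\|x^{k+1}-y\|^2$. Take $y=(1-1/t_k)x^k$, use $f(y)\le(1-1/t_k)\delta_k$, and multiply by $t_k^2$. This gives the standard inequality

$$V_{k+1}\le V_k,\qquad V_k=t_{k-1}^2\delta_k+\tfrac12\|x^k+(t_{k-1}-1)v^k\|^2.\tag{6}$$

**Part (i).** Put $\phi_{k+1}=f(w^k)-\frac12\|p_k\|^2\ge\delta_{k+1}$. Smooth convex functions satisfy

$$f(y)\ge f(w)+\langle\nabla f(w),y-w\rangle+\tfrac12\|\nabla f(y)-\nabla f(w)\|^2$$

(Nesterov, 2004, Theorem 2.1.5). Taking $w=w^k$, first with $y=0$ and then with $y=w^{k-1}$, gives

$$\phi_{k+1}\le\langle p_k,x^{k+1}\rangle\quad(k\ge a),\qquad\phi_{k+1}-\phi_k\le\langle p_k,v^{k+1}\rangle\quad(k>a).\tag{7}$$

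For $k>a$, the energy $E_k=\phi_k+\frac12\|v^k\|^2$ therefore satisfies

$$E_k-E_{k+1}\ge\tfrac12\|p_k\|^2+\tfrac12(1-\beta_k^2)\|v^k\|^2.\tag{8}$$

Let $Q_k=\langle x^k,v^k\rangle$ and $d_k=\|p_k\|+(1-\beta_k)\|v^k\|$. Then $d_k^2\le4(E_k-E_{k+1})$ and $Q_{k+1}-Q_k\ge\|v^{k+1}\|^2-Rd_k$. Together with (7), this yields

$$E_{k+1}\le\tfrac12(Q_{k+1}-Q_k)+\tfrac32Rd_k.$$

Sum over $m\le k<m+\tau$. Monotonicity of $E_k$, the bound $|Q_k|\le R\sqrt{2E_k}$ and Cauchy–Schwarz give

$$\tau E_{m+\tau}\le R\sqrt{2E_m}+3R\sqrt{\tau E_m}\le5R\sqrt{\tau E_m}.$$

Since $\|p_a\|\le2R$, we have $E_{a+1}\le\frac52R^2$. Taking $m=a+\tau$ now proves by induction that $E_{a+\tau}\le100R^2/\tau$ for $\tau=1,2,4,\dots$. Hence

$$\delta_k\le E_k\le200R^2/(k-a).\tag{9}$$

**Part (ii).** We have $V_a\le Ca^2R^2$, so (6) proves the claim for bounded $a$. Assume from now on that $a$ is large.

For $\alpha=3$, (9) gives $V_{2a}\le R^2+2t_{2a-1}^2E_{2a}\le CaR^2$. Then (6) gives $\delta_k\le CaR^2/k^2$, as required.

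Let $\alpha>3$. Substituting $p_k=\beta_kv^k-v^{k+1}$ into the first inequality of (7) gives

$$E_{k+1}+Q_{k+1}\le\beta_kQ_k+\tfrac32\beta_k^2\|v^k\|^2-2\beta_k\langle v^k,p_k\rangle+\tfrac12\|p_k\|^2.$$

Multiply by $q/k\le1/2$ and combine with (8). The terms of order $\|v^k\|^2/k$ cancel because $3q/2=\alpha$. The cross term is at most $\frac14\|p_k\|^2+4q^2\|v^k\|^2/k^2$. Thus

$$\Big(1+\frac qk\Big)E_{k+1}+\frac qkQ_{k+1}\le E_k+\frac qk\beta_kQ_k+\frac{C\|v^k\|^2}{k^2}.$$

Put $W_k=E_k+qQ_k/k+2q^2R^2/k^2$. Since $q|Q_k|/k\le E_k/2+q^2R^2/k^2$, this quantity is comparable to $E_k+R^2/k^2$. Each of $|Q_k|$, $|Q_{k+1}|$ and $\|v^k\|^2$ is at most $R\sqrt{2E_k}$. Consequently

$$(1+q/k)W_{k+1}\le W_k+CRk^{-2}\sqrt{W_k}\le\big(\sqrt{W_k}+CRk^{-2}\big)^2.$$

Take square roots and iterate from $2a$:

$$\sqrt{W_k}\le C(a/k)^{q/2}\sqrt{W_{2a}}+CRk^{-q/2}\sum_{i<k}i^{q/2-2}.$$

The last term is $O(R/k)$ because $q>2$, and $W_{2a}\le CR^2/a$ by (9). ∎

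### 7.3 Proof of Lemma 2(ii) for Quadratic $g$

We use a discrete Liouville–Green estimate.

**Lemma 4.** (One mode) *Suppose that $\beta_k\in[0,1]$ and*

$$\sum_{k>a}\big((1-\beta_k)^2+|\beta_k-\beta_{k-1}|\big)\le B/a.\tag{10}$$

*Let $1/a\le\omega<\pi/2$ and $z_{k+1}=\cos^2\omega\,\big(z_k+\beta_k(z_k-z_{k-1})\big)$ for $k>a$. Write*

$$z_k=(\cos\omega)^{k-a}D_k\xi_k,\qquad D_k=\prod_{i=a}^{k-1}\frac{1+\beta_i}2.$$

*Let $\hat\xi_k=A\cos(\omega(k-a)+\vartheta)$, with $A\ge0$, agree with $\xi_k$ at $k=a,a+1$. Then $|\xi_k-\hat\xi_k|\le C_BA/(a\omega)$ for $k\ge a$.*

*Proof.* Substitution gives $\xi_{k+1}-2\cos\omega\,\xi_k+\xi_{k-1}=\zeta_k\xi_{k-1}$, where

$$\zeta_k=\frac{(1-\beta_k)^2-(1+\beta_k)(\beta_k-\beta_{k-1})}{(1+\beta_k)(1+\beta_{k-1})}.$$

Hence $\sum_{k>a}|\zeta_k|\le B/a$ and

$$\xi_k=\hat\xi_k+\sum_{a<i<k}\frac{\sin((k-i)\omega)}{\sin\omega}\,\zeta_i\xi_{i-1}.$$

Gronwall's inequality gives $|\xi_k|\le Ae^{B/(a\sin\omega)}\le Ae^{\pi B/2}$. Inserting this bound into the sum proves the claim. ∎

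By (3), the $\alpha$-schedule satisfies (10), and $D_k$ is comparable to $(a/k)^{\alpha/2}$.

Keep the normalization of Section 7.2, with $a$ large. Diagonalize the Hessian of $f$ and write its eigenvalues as $\sin^2\omega$, with $\omega\in[0,\pi/2]$. The modes evolve independently, and those with $\omega=\pi/2$ vanish after one step. Let $\Lambda$ be a large constant.

*Low frequencies.* Restrict to the modes with $\omega\le\Lambda/a$. Their gradient has norm $O(R/a^2)$. For $a\le k\le2a$ we therefore have

$$v^k=\Big(\prod_{i=a}^{k-1}\beta_i\Big)v^a+O(R/a),$$

and the product is at least $c$. Summing over $a<k\le2a$ and using $\|x^{2a}-x^a\|\le R$ gives $\|v^a\|\le CR/a$. Thus $V_a\le CR^2$ for these modes. By (6), they contribute at most $CR^2/k^2$ to $\delta_k$.

*Other frequencies.* Consider a band $\omega_0<\omega\le2\omega_0$, where $\omega_0=2^j\Lambda/a$ and $j\ge0$. Put $\tau=\max\{1,\lfloor1/\omega_0\rfloor\}\le a$. Every mode in the band has $\omega\tau\in[1/2,2]$. Its amplitude therefore satisfies

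$$A\le C(|\hat\xi_a|+|\hat\xi_{a+\tau}|)\le C(|\xi_a|+|\xi_{a+\tau}|)+CA/\Lambda.$$

Choose $\Lambda$ so that the last term is at most $A/2$.

If $w$ is the corresponding coordinate of $w^{a+\tau-1}$, then $\xi_{a+\tau}=(\cos\omega)^{2-\tau}w/D_{a+\tau}$. This is $O(|w|)$, because either $\tau\le2$ or $\omega\le2/\tau\le2/3$. Since $\|x^a\|\le R$ and $\|w^{a+\tau-1}\|\le2R$, the squared amplitudes in the band sum to at most $CR^2$.

Using $\cos^2\omega\le e^{-\omega^2}$, the band contributes at most

$$CR^2\omega_0^2e^{-\omega_0^2(k-a)}(a/k)^\alpha$$

to $\delta_k$. The sum over the dyadic values of $\omega_0$ is at most $CR^2(a/k)^\alpha/(k-a)$. For $k\ge2a$ this is at most $CR^2a^\alpha/k^{\alpha+1}$. ∎

### 7.4 Proof of Theorem 1

Consider the stages that begin before $N_\varepsilon$. Let stage $j$ begin at $a_j$ and contain $n_j$ iterations before $N_\varepsilon$. Put

$$\chi_j=\max\big\{\min\{1,a_j/K\}^{1-1/q},\ K^{-1/2}\big\}.$$

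Lemma 2(i) gives $n_j\le201K$. Lemma 2(ii) gives $n_j\le C(a_j+\sqrt K+K^{1/q}a_j^{1-1/q})$. Using the first bound if $a_j\ge K$ and the second otherwise, we get $n_j\le CK\chi_j$.

Since $a_1=1$ and $q\ge2$, we have $\chi_1=K^{-1/2}$. From $a_{j+1}=a_j+n_j$ we obtain $\chi_{j+1}\le(C_1\chi_j)^{1-1/q}$ for a constant $C_1\ge1$. Induction gives $\chi_j\le C_1^{q-1}K^{e_j-1}$. The theorem follows from $N_\varepsilon=1+\sum_jn_j$. ∎

### 7.5 Proof of Lemma 3

**Step 1: a curve on the sphere.** Fix an even, smooth, compactly supported function $\psi\ge0$ that is nonincreasing on $[0,\infty)$. Scale its height and width so that $\|\psi\|_{L^2}=\|\psi'\|_{L^2}=1$. Let

$$\gamma(\sigma)=\psi(\cdot-\sigma)\in L^2(\mathbb R),\qquad\rho(u)=\langle\gamma(0),\gamma(u)\rangle.$$

Then $\langle\gamma^{(m)}(\sigma),\gamma(\sigma+u)\rangle=(-1)^m\rho^{(m)}(u)$. The function $\rho$ is even and vanishes for $|u|\ge U$, for some $U$. It is nonincreasing on $[0,\infty)$, because $\psi$ is a mixture of indicators of symmetric intervals.

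We have $\rho(0)=1$, $\rho''(0)=-1$ and $\rho^{(4)}(0)=\|\psi''\|^2>0$. Also $-\rho''(u)=\langle\gamma'(0),\gamma'(u)\rangle<1$ for $u\ne0$. Hence there are $u_0,c_0>0$ such that

$$\rho'''(u)\ge c_0u,\quad-\rho'(u)\ge c_0u\quad(0\le u\le u_0);\qquad\rho(u),\,-\rho''(u)\le1-c_0\quad(u\ge u_0).\tag{11}$$

**Step 2: the trajectory.** We choose $\eta$ small and then $a_0$ large. Constants in $O(\cdot)$ do not depend on $\eta$, $a$ or $b$. The function $t\,h(t)$ is nonincreasing and $b\,h(b)\ge\log b$. Thus, on $[a,b+1]$,

$$th^2\le\eta^2,\qquad h\le\eta^2,\qquad1/t\le\eta h,\qquad\log t\le t^2h^2.\tag{12}$$

Define

$$\sigma(t)=\int_a^th,\qquad r(t)=1+\frac{t\,h(t)^2}{\eta(q-1)},\qquad X(t)=r(t)\gamma(\sigma(t)).$$

Then $r=1+O(\eta)$, $r'=-h^2/\eta$ and $h'=-\alpha h/(3t)$. For $1\le m\le4$, (12) gives $h^{(m)}=O(\eta h^{m+1})$ and $r^{(m)}=O(h^2t^{1-m}/\eta)=O(\eta h^m)$. It follows that

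$$X^{(m)}=h^m\big(\gamma^{(m)}(\sigma)+O(\eta)\big)\qquad(0\le m\le4).\tag{13}$$

Put $y^k=X(k)$ for $a\le k\le b+1$, and $y^{a-1}=y^a$. Identify the span of these vectors with $\mathbb R^d$. A subscript $k$ on $h$, $r$ or $\sigma$ denotes evaluation at $k$.

The subgradients that this trajectory requires are

$$p_k=\beta_k(y^k-y^{k-1})-(y^{k+1}-y^k)\qquad(a\le k\le b).$$

For $k>a$, Taylor's formula gives

$$p_k=-X''(k)-(1-\beta_k)X'(k)+O(h_k^3)=h_k^2\big(-\gamma''(\sigma_k)+O(\eta)\big).\tag{14}$$

For $k>a+1$,

$$\begin{aligned}p_k-p_{k-1}={}&-(y^{k+1}-3y^k+3y^{k-1}-y^{k-2})-(1-\beta_k)(y^k-2y^{k-1}+y^{k-2})\\&+(\beta_k-\beta_{k-1})(y^{k-1}-y^{k-2}).\end{aligned}$$

Expand each difference at $k$, and use (3) and (12) to bound the errors. This gives

$$p_k-p_{k-1}=-X'''(k)-\frac\alpha kX''(k)+\frac\alpha{k^2}X'(k)+O(h_k^4)=h_k^3\big(-\gamma'''(\sigma_k)+O(\eta)\big).\tag{15}$$

**Step 3: affine pieces.** For $a\le k\le b$, let $\ell_k$ be the affine function with gradient $p_k$ determined by

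$$\ell_b(0)=0,\qquad\ell_{k-1}(y^k)=\ell_k(y^k)\quad(a<k\le b).$$

Thus $(\ell_k-\ell_{k-1})(y)=\langle p_k-p_{k-1},y-y^k\rangle$. Direct differentiation gives

$$\langle X',X\rangle=rr',\quad\langle X'',X\rangle=rr''-r^2h^2,\quad\langle X''',X\rangle=rr'''-3rr'h^2-3r^2hh'.$$

By (15), for $k>a+1$,

$$\ell_k(0)-\ell_{k-1}(0)=-r^2\Big(3hh'+\frac\alpha kh^2\Big)-3rr'h^2+r\Big(r'''+\frac\alpha kr''-\frac\alpha{k^2}r'\Big)+O(h^4),$$

with all functions evaluated at $k$. The first term is exactly zero, by the choice $q=2\alpha/3$. The third is $O(h^2/(\eta k^2))=O(\eta h^4)$. So the difference equals $(3+O(\eta))h_k^4/\eta$, which is positive.

Sum from $b$ downwards, and use $\sum_{i>k}h_i^4\le kh_k^4\le\eta^2h_k^2$. Together with (14), this gives

$$-C\eta h_k^2\le\ell_k(0)\le0,\qquad\ell_k(y^k)=(1+O(\eta))h_k^2\qquad(a<k\le b).\tag{16}$$

Since $p_a=y^a-y^{a+1}$, we also have

$$\ell_a(0)=\ell_{a+1}(y^{a+1})+\tfrac12(r_{a+1}^2-r_a^2)+\tfrac12\|p_a\|^2=-(1+O(\eta))h_a^2/\eta.\tag{17}$$

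**Step 4: the right piece is active.** We claim that $\ell_j(y^k)\le\ell_k(y^k)$ for $a\le j\le b$ and $a<k\le b$. First let $j>a$. There are three cases.

*Case $|\sigma_k-\sigma_j|\le u_0$.* Let $\min\{j,k\}<i\le\max\{j,k\}$ and $u=\sigma_k-\sigma_i$. Integrating (13) gives $y^k-y^i=\gamma(\sigma_k)-\gamma(\sigma_i)+O(\eta|u|)$. By (15),

$$(\ell_i-\ell_{i-1})(y^k)=h_i^3\big(\rho'''(u)+O(\eta|u|)\big).$$

By (11) and the oddness of $\rho'''$, this has the sign of $k-i$. Summing over $i$ proves the claim.

*Case $u_0<|\sigma_k-\sigma_j|\le U+1$.* By (12), $|\log(k/j)|\le\eta(U+1)$, so $h_j=(1+O(\eta))h_k$. Then (11), (14) and (16) give

$$\ell_j(y^k)\le h_j^2\big(-\rho''(\sigma_k-\sigma_j)+O(\eta)\big)\le h_k^2(1-c_0+O(\eta))\le\ell_k(y^k).$$

*Case $|\sigma_k-\sigma_j|>U+1$.* Here $y^k$ is orthogonal to $y^{j-1}$, $y^j$ and $y^{j+1}$, hence to $p_j$. So $\ell_j(y^k)=\ell_j(0)\le0$.

It remains to treat $j=a$. Put $u=\sigma_k-\sigma_{a+1}\ge0$. We have $p_{a+1}-p_a=h_a(\gamma'(\sigma_{a+1})+O(\eta))$. If $u\le u_0$, then

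$$(\ell_{a+1}-\ell_a)(y^k)=h_a\big(-\rho'(u)+O(\eta u)\big)\ge0,$$

and the claim follows from the case $j=a+1$. If $u>u_0$, monotonicity of $\rho$ gives

$$\langle p_a,y^k\rangle\le r_k(r_a-r_{a+1})\rho(u)\le(1-c_0+O(\eta))h_a^2/\eta.$$

Then $\ell_a(y^k)\le0$ by (17). This proves the claim.

**Step 5: the function.** Let $\varphi=\max\{0,\ell_a,\dots,\ell_b\}$. By (16) and (17), $\varphi(0)=0$. Its Lipschitz constant is $O(h_a)\le1/8$.

By Step 4, both $\ell_{k-1}$ and $\ell_k$ are active at $y^k$ for $a<k\le b$. Thus $p_k\in\partial\varphi(y^{k+1})$ for $a\le k<b$, which is the required proximal recursion.

For $a<k\le b$, the inequality $\varphi\ge\ell_k$ gives

$$\varphi(y^k)-\tfrac12\|p_k\|^2\le M\varphi(y^k)\le\varphi(y^k).\tag{18}$$

Also $M\varphi(y^a)=\varphi(y^{a+1})+\frac12\|p_a\|^2\ge M\varphi(y^{a+1})$. With (16), these relations give $M\varphi(y^k)\ge h_k^2/2$ for $a\le k\le b$.

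Finally, let $a<k<b$. We have $\|X'\|^2=r'^2+r^2h^2$ and $|r'(k)|\le\eta/k$. So (14) yields

$$\begin{aligned}\varphi(y^k)-\varphi(y^{k+1})&=-\langle p_k,y^{k+1}-y^k\rangle\\&=\langle X'',X'\rangle+(1-\beta_k)\|X'\|^2+O(h_k^4)=\Big(\frac{2\alpha}3+O(\eta)\Big)\frac{h_k^2}k.\end{aligned}$$

This exceeds $\frac12\|p_k\|^2=O(\eta^2h_k^2/k)$. By (18), $M\varphi(y^{k+1})\le M\varphi(y^k)$. ∎

### 7.6 Proof of Theorem 2

We build blocks with variables $(u,y)$, where $u$ is a scalar. For now only $u$ is penalized and thresholded; a translation at the end justifies this. Given large integers $a<b$, each block will drop $u$ at iteration $a$, and its gap will satisfy

$$\delta_k\ge a^{-2}\quad(k<a),\qquad\delta_k\ge c_1a^{q-1}/b^q\quad(a\le k\le b).\tag{19}$$

Recall that $\theta=1$.

**The convex block.** Assume $b\,h(b)\ge\log b$, and take $\varphi$ and $y^k$ from Lemma 3. The sequence (4) satisfies $a-1\le m_a\le a^2/2$. Put $\nu=1/m_a\le1/24$ and

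$$\Psi(u,y)=\max\Big\{0,\ \varphi(y)+\frac14-\frac u2,\ \frac{\|(u,y)\|-5}2\Big\},\qquad g(u,y)=\nu u+M\Psi(u,y).$$

The function $\Psi$ is convex and $\frac34$-Lipschitz. Hence $g$ satisfies (a) and (b) globally with $G=L=1$. Also $M\Psi\ge\max\{0,\Psi-\frac12\}$, which gives

$$g(x)\ge\max\{-\tfrac14,\ \tfrac14\|x\|-3\}.\tag{20}$$

Start at $(2,y^a)$. Since $\varphi(y^a)\le1/4$, both $M\Psi$ and its gradient vanish on $[1,2]\times\{y^a\}$. For $k<a$, the iterate is therefore $(2-\nu m_k,y^a)$. At $k=a$ the first coordinate reaches $1$ and is dropped. Comparison with $g(\frac12,0)=\nu/2$ gives $\delta_k\ge\nu/2\ge a^{-2}$ for $k<a$.

Whenever $\|\operatorname{prox}_\varphi(w)\|\le2$, the middle term of $\Psi$ is active at $(\frac12,\operatorname{prox}_\varphi(w))$. In that case

$$\operatorname{prox}_\Psi(0,w)=(\tfrac12,\operatorname{prox}_\varphi(w)),\qquad g(0,w)=M\varphi(w)+\tfrac18.$$

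So the iterates for $a\le k\le b$ are $(0,y^k)$. Since $\Psi\ge\max\{0,\frac14-\frac u2\}$, we have $\min_yg(0,y)=g(0,0)=1/8$. The gap is thus $M\varphi(y^k)\ge h(k)^2/2$, which proves (19).

The penalized objective of the block decreases before the drop and exceeds $1/2$ there. It is at most $3/8$ at iteration $a$, and it is nonincreasing from $a$ to $b$. By (20) it is at least $1/4$ whenever $u\ne0$, so its global minimum is $1/8$.

**The least squares block.** Assume $b\le a^{3/2}$. For $1\le i\le b$, put $\omega_i=(1+i/b)/\sqrt b$ and $\mu_i=\sin^2\omega_i$. With $\nu=a^{-2}<\mu_i$, define

$$g(u,y)=\frac\nu2\big(u^2+\|y\|^2\big)+\frac12\sum_{i=1}^b(\mu_i-\nu)\Big(y_i-\frac u{\sqrt b}\Big)^2.$$

Its Hessian has norm $O(1/b)$. The vector $\mathbf d=(1,b^{-1/2},\dots,b^{-1/2})$ is an eigenvector with eigenvalue $\nu$.

Let $\pi_0=\pi_1=1$ and $\pi_{k+1}=(1-\nu)(\pi_k+\beta_k(\pi_k-\pi_{k-1}))$. For $2\le k\le a$, induction gives $0<\pi_{k-1}-\pi_k\le(k-1)\nu$ and $\pi_k\ge1/2$. Start at $\mathbf d/\pi_a$. The iterates are $\pi_k\mathbf d/\pi_a$ for $k<a$, with gap at least $\nu$, and $u$ is dropped at iteration $a$.

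Afterwards $g(0,y)=\frac12\sum_i\mu_iy_i^2$. Write $y_i^k=z_{i,k}/\sqrt b$. Then $z_{i,a}=1$ and $|z_{i,a}-z_{i,a-1}|\le2/a$. In Lemma 4 this means $\xi_a=1$ and $\xi_{a+1}=\cos\omega_i+O(1/a)$. Since $a\omega_i\ge a^{1/4}$,

$$z_{i,k}=(\cos\omega_i)^{k-a}D_k\big(\cos(\omega_i(k-a))+O(a^{-1/4})\big).$$

For $k\le b$ we have $(\cos\omega_i)^{k-a}\ge c$. With $\tau=(k-a)/\sqrt b\le\sqrt b$,

$$\frac1b\sum_{i=1}^b\cos^2(\omega_i(k-a))=\int_1^2\cos^2(\tau x)\,dx+O(b^{-1/2})\ge c.$$

The last inequality holds because the integral is positive, is continuous in $\tau\ge0$, and tends to $1/2$ at infinity. Hence $\delta_k\ge cD_b^2/b\ge c_1a^\alpha/b^{\alpha+1}$, which proves (19).

By (5), the quantity $\mu_iz_{i,k}^2+(z_{i,k}-z_{i,k-1})^2$ is nonincreasing for all $k\ge a$. Thus $z_{i,k}^2\le2$. The whole run stays within distance 3 of the origin, which minimizes $g$ on both supports. All evaluated gradients have norm $O(1/b)\le1$.

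**Joining the blocks.** Choose $\kappa\in(0,1]$ with $c_1\kappa^{-q}\ge2$, and put

$$a_2=\lfloor\varepsilon^{-1/2}/2\rfloor,\qquad a_{j+1}=\lfloor\kappa\,\varepsilon^{-1/q}a_j^{1-1/q}\rfloor.$$

For small $\varepsilon$ we have $a_3>a_2$, so the sequence is nondecreasing. Induction gives

$$c\,\varepsilon^{-e_j}\le a_{j+1}\le1/\varepsilon,\qquad c=\min\{1/4,(\kappa/2)^q\}.$$

For each $2\le j\le T$ with $a_{j+1}>a_j$, take a block with $(a,b)=(a_j,a_{j+1})$. Its hypothesis holds for small $\varepsilon$, uniformly in $j$:

- In case (i), $b\,h(b)\ge c\,a_3\sqrt\varepsilon\ge c\,\varepsilon^{-1/(2q)}\ge\log b$.
- In case (ii), $q\ge4$ and $1/\varepsilon\le16a^2$ give $b\le2a^{5/4}\le a^{3/2}$.

Let $g$ be the sum of these blocks in separate variables. They evolve independently, their gaps add, and there are at most $T$ stages. By (19), the total gap exceeds $\varepsilon$ for every $k\le a_{T+1}$. Hence $N_\varepsilon>a_{T+1}\ge c\,\varepsilon^{-e_T}$.

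For $\alpha=3$ in case (i), we instead take $b=a_{T+1}$ in every block. This is allowed because $b\,h(b)=\eta\sqrt a\ge\log(1/\varepsilon)$. The bound $h(k)^2/2$ on the gap is unchanged. Now $F(x^k)$ is nonincreasing up to iteration $a_{T+1}$, so MAPGD-SP produces the same iterates until then.

**The translation.** Finally, translate every $y$ coordinate by a large constant $Z$, and penalize and threshold all coordinates as in (1) and (2).

In case (ii), the run is bounded independently of $Z$, so no translated coordinate is thresholded. The radius is at most $6\sqrt T$, and $g$ is a sum of squares of affine functions.

In case (i), if a translated coordinate of $x$ vanishes, (20) gives $F(x)\ge Z/4-3T$. For large $Z$ this exceeds $F(x^0)$, so Lemma 1 shows that no translated coordinate is ever dropped. Let $x_{[j]}$ denote block $j$ before translation. Each block starts with penalized value at most 1. By (20), every point of $\{F\le F(x^0)\}$ therefore satisfies $\sum_j\|x_{[j]}\|\le16T$, and this set has diameter at most $32T$.

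In the last stage, Lemma 2(i) shows that every block value tends to its global minimum $1/8$. Thus $F(x^k)\to\min F$. ∎

### 7.7 Proof of Theorem 3

Suppose first that $k(1-\beta_k)\le\alpha$ for all $k$ and some $\alpha\ge3$. Since the schedule is nondecreasing, (10) holds. Also $D_k\ge c(a/k)^{\alpha/2}$ and $1-\beta_a=O(1/a)$. The proof of Theorem 2(ii) uses no other property of the schedule. With $T=2$ it gives $N_\varepsilon\ge c\,\varepsilon^{-1/2-1/(2\alpha+2)}$.

Otherwise, choose $k$ with $A=k(1-\beta_k)$ arbitrarily large. Put $\nu=A/(2k^2)$, $g(x)=\frac\nu2(x-2)^2$ and $x^0=3$. For $i\le k$ we have $\beta_i\le1-A/k$. Induction shows that the first $k$ steps move to the left by at most $\nu k/A=1/(2k)$ each. So $x^i\ge5/2$ and $\delta_i\ge\nu/8$ for $i\le k$. For $\varepsilon=\nu/9\le1/(18k)$ we obtain $\sqrt\varepsilon\,N_\varepsilon\ge\sqrt{A/18}$. ∎

## 8 CONCLUSION

For NAPGD-SP on smooth convex losses, each support change halves the worst-case exponent gained over the unaccelerated complexity $1/\varepsilon$. On least squares, each change removes a quarter of that gain. Both statements are sharp for every fixed number of stages. Keeping Nesterov's complexity over a whole run requires a momentum schedule that sometimes decreases, and a restart at each support change is enough.
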